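# Sharp Orders of Q-filter Bandwidth and Tolerable Measurement Noise for Transient and Steady State Performance of Disturbance Observers

Claude

*Autonomous unpublished manuscript*

**Abstract—** A disturbance observer (DOB) makes an uncertain plant follow its nominal closed loop, and measurement noise limits how closely it can do so. Kim and Shim gave a range of the Q-filter time constant $\tau$ for meeting a transient tolerance $\varepsilon_{\rm T}$ and a steady state tolerance $\varepsilon_{\rm U}$ under noise of size $O(\varepsilon_{\rm U}^{\nu+1})$, where $\nu$ is the relative degree. We consider their minimum phase plants, with disturbances of bounded size and rate. For small tolerances, we determine the feasible range of $\tau$ and the largest tolerable noise up to constant factors. We assume a robustly Hurwitz fast subsystem, a large saturation level, and either a short initial hold or a condition under which the DOB leaves saturation. A counterexample shows that the last requirement cannot be omitted. For fixed $\varepsilon_{\rm T}$, the tolerable noise has order $\varepsilon_{\rm U}^{\nu}$ or $\varepsilon_{\rm U}^{(\nu+1)/2}$, depending on one filter coefficient. We also prove that no causal controller tolerates noise of larger order than $\min\{\varepsilon_{\rm T}^{\nu},\varepsilon_{\rm U}^{(\nu+1)/2}\}$. A two-stage DOB, tuned to the noise bound, attains this order for every bounded gain interval of known sign.

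## I. Introduction

The Q-filter-based disturbance observer (DOB) [1] is an inner loop that cancels disturbances and model errors. With exact measurements and a suitably saturated estimate, the closed-loop trajectory approaches the nominal one as the filter time constant $\tau$ decreases [2]. Extended high-gain observers have the same property [3].

Under noise of amplitude $\mu$, however, $\tau$ cannot be decreased freely. Kim and Shim [4, Theorem 1] gave a noise threshold and an interval of $\tau$ for keeping the recovery error below $\varepsilon_{\rm T}$ at all times and below $\varepsilon_{\rm U}$ in steady state. Their error bound has order $\tau+\mu\tau^{-\nu}$, so the noise it certifies is $O(\varepsilon_{\rm U}^{\nu+1})$. This leaves open how much noise the DOB actually tolerates, and whether another controller tolerates more.

Several earlier results bear on these questions. For high-gain observers, noise affects the tracking error less than the estimation error [5], [6]. Our upper bound on the noise term is the DOB counterpart of that fact. The steady state exponents below are known from noisy differentiation [7]–[9] and from higher-order sliding mode control [7]. More recent DOB studies optimize $\tau$ for an $H_\infty$ reference-response criterion [10], or replace the Q-filter by a funnel precompensator [11]. Their formulations do not treat the peak error under bounded noise.

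In this paper, we prove matching upper and lower bounds for the saturated DOB. We then construct a DOB whose transient and steady state errors are simultaneously of optimal order among all causal controllers. For small tolerances, the tolerable noise compares as follows.

| Design | $\varepsilon_{\rm T}$ fixed, $\varepsilon_{\rm U}=\varepsilon$ | $\varepsilon_{\rm T}=2\varepsilon$, $\varepsilon_{\rm U}=\varepsilon$ |
|---|---|---|
| Guarantee in [4] | $O(\varepsilon^{\nu+1})$ | $O(\varepsilon^{\nu+1})$ |
| Constant $\tau$, $Q'(0)\ne0$ | $\varepsilon^{\nu}$ | $(\varepsilon/\ln(1/\varepsilon))^{\nu}$ |
| Constant $\tau$, $Q'(0)=0$ | $\varepsilon^{(\nu+1)/2}$ | $(\varepsilon/\ln(1/\varepsilon))^{\nu}$ |
| Two-stage DOB, and best causal controller | $\varepsilon^{(\nu+1)/2}$ | $\varepsilon^{\nu}$ |

The last three rows are exact orders. As in [4], the DOB results assume a robustly Hurwitz fast subsystem and a large saturation level. For constant $\tau$ we also need either a short initial hold or attractivity of the saturated fast subsystem. The proof in [4] uses the unsaturated equations during peaking, and Proposition 1 shows that the Hurwitz condition alone does not give recovery uniformly over bounded initial states. The two-stage DOB needs no additional stability assumption.

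Our construction borrows Q-filters that embed a polynomial disturbance model [12], the switch from a fast observer to a slower one [13], and the familiar initialization of a differentiator by finite differences. The lower bound for general controllers uses the standard comparison of indistinguishable signals, as in [7], [14].

Section II formulates the problem. Section III analyzes the loop while the saturation is inactive, Section IV contains the main results, and Section V concludes.

*Notation:* We write $[v_1;\dots;v_n]$ for a stacked vector, $\hat{\mathbf e}_i$ for the $i$-th unit vector, $\|\cdot\|$ for the Euclidean or induced norm, and $\mathrm j=\sqrt{-1}$. The pair $(A_\nu,B_\nu)$ is a chain of $\nu$ integrators, and $\operatorname{sat}(w)=\max\{-1,\min\{w,1\}\}$. A transfer function applied to a signal means the zero-state response. For a stable proper transfer function, $\|\cdot\|_1$ is the peak-to-peak gain. It is submultiplicative and unchanged by $s\mapsto\tau s$.

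## II. Problem Formulation

### A. Plant and nominal closed loop

Following [4], consider
$$
\begin{aligned}
\dot x&=A_\nu x+B_\nu\big(\phi^\top x+\psi^\top z+f_{\rm d}(x,z)+g(u+d)\big),\\
\dot z&=Sz+Gy,\qquad y=x_1,
\end{aligned}\tag{1}
$$
with $x\in\mathbb R^\nu$, $\nu\ge1$, and measured output $y+v$. The parameters $(\phi,\psi,S,G)$ range over a compact set on which $S$ is Hurwitz, and $g\in[g^-,g^+]$. The function $f_{\rm d}$ ranges over a family that contains $0$ and is uniformly bounded and uniformly Lipschitz on each bounded set. The outer-loop controller is
$$
\dot\theta=J\theta+K(r-y-v),\qquad u_{\rm r}=L\theta+D(r-y-v).\tag{2}
$$
The nominal model is
$$
\dot x_{\rm n}=A_\nu x_{\rm n}+B_\nu(\bar\phi^\top x_{\rm n}+\bar\psi^\top\bar z_{\rm n}+\bar gu_{\rm n}),\qquad
\dot{\bar z}_{\rm n}=\bar S\bar z_{\rm n}+\bar Gy_{\rm n},\tag{3}
$$
where $y_{\rm n}=x_{{\rm n},1}$ and $g/\bar g>0$ for all $g\in[g^-,g^+]$. Its input $u_{\rm n}$ comes from a copy of (2), with state $\theta_{\rm n}$, that measures $y_{\rm n}$ without noise. This nominal loop is assumed asymptotically stable. We append $\dot z_{\rm n}=Sz_{\rm n}+Gy_{\rm n}$ and put $\chi_{\rm n}=[x_{\rm n};\bar z_{\rm n};\theta_{\rm n};z_{\rm n}]$. Then $\dot\chi_{\rm n}=\mathbf A_{\rm s}\chi_{\rm n}+\mathbf Br$ with $\mathbf A_{\rm s}$ Hurwitz.

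### B. State space form of the DOB

The Q-filter is $Q(\tau s)$, where
$$
Q(s)=\frac{c(s)}{a(s)}=\frac{c_{l-m}s^{l-m}+\dots+c_1s+a_0}{s^l+a_{l-1}s^{l-1}+\dots+a_0},\qquad l\ge m>\nu,\tag{4}
$$
with $a_i>0$ and $c_i\ge0$. Let $k\ge1$ be the order of the zero of $1-Q$ at $s=0$, and let $\bar k=\min\{k,2\}$. Thus $\bar k=2$ exactly when $c_1=a_1$, that is, when $Q'(0)=0$.

Let $(F,B,H)$ be the observable canonical realization of (4), and put $\Lambda(s)=s^\nu-\sum_{i=1}^\nu\bar\phi_is^{i-1}$. The DOB with saturation level $\bar s$ is
$$
\begin{gathered}
\dot{\bar z}=\bar S\bar z+\bar G(y+v),\qquad \tau\dot q=Fq+B(y+v),\qquad \tau\dot p=Fp+Bu,\\
w=\bar g^{-1}\big(H\Lambda(F/\tau)q-\bar\psi^\top\bar z\big)-Hp,\\
\hat d=\bar s\operatorname{sat}(w/\bar s),\qquad u=u_{\rm r}-\hat d.
\end{gathered}\tag{5}
$$
Since $HF^iB=0$ for $i<\nu$, we have $H\Lambda(F/\tau)q=\Lambda(d/dt)Hq$. Hence (5) is the DOB of [4] with its filters in other coordinates. For $\tau\le1$, bounded initial filter states there correspond to states of size $O(\tau^{-l})$ here.

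We also consider the DOB *with hold*. Choose $\lambda>0$ such that all roots of $a$ have real part less than $-\lambda$, which Assumption 2 below permits. Put
$$
t_{\rm h}=\lambda^{-1}(l+\nu)\,\tau\max\{\ln(1/\tau),0\}.
$$
The hold sets $\hat d=0$ on $[0,t_{\rm h})$ while the filters run.

### C. Worst-case errors and problem statement

Let $\chi=[x;\bar z;\theta;z]$, $\chi_{\rm n}(0)=\chi(0)$, and $e=\chi-\chi_{\rm n}$. Then
$$
\begin{aligned}
\dot e&=\mathbf A_{\rm s}e+g\hat{\mathbf e}_\nu(\mathbf d-\hat d)-Nv,\qquad N=[\bar gDB_\nu;-\bar G;K;0],\\
g\mathbf d&=(\phi-\bar\phi)^\top x+\psi^\top z-\bar\psi^\top\bar z+f_{\rm d}(x,z)+gd+(g-\bar g)u_{\rm r}.
\end{aligned}\tag{6}
$$

*Assumption 1:* Numbers $\bar d,R>0$ and $\bar r\ge0$ are fixed. The signals $d,r$ are $C^1$, with $|d|,|\dot d|\le\bar d$ and $|r|,|\dot r|\le\bar r$. The noise is measurable, with $|v(t)|\le\mu$ for all $t$. Also, $\|\chi(0)\|\le R$ and $\|q(0)\|,\|p(0)\|\le R(1+\tau^{-l})$.

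A *scenario* is any choice of plant, signals and initial states with these properties. Taking suprema over all scenarios, define
$$
E_{\rm T}=\sup\,\sup_{t\ge0}\|e(t)\|,\qquad E_{\rm U}=\sup\,\limsup_{t\to\infty}\|e(t)\|,\qquad E_{{\rm U},i}=\sup\,\limsup_{t\to\infty}|e_i(t)|,
$$
where $e_i=x_i-x_{{\rm n},i}$ for $1\le i\le\nu$. A finite escape time counts as an infinite error.

*Problem 1:* Given $0<\varepsilon_{\rm U}<\varepsilon_{\rm T}$, find the noise levels and designs for which
$$
E_{\rm T}<\varepsilon_{\rm T},\qquad E_{\rm U}<\varepsilon_{\rm U}.\tag{7}
$$

Below, $M$ denotes positive constants that depend only on the plant class, $\bar d,\bar r,R$, the nominal loop, $Q$ and $\lambda$. Constants $C$ may also depend on $\bar s$. Both may change from line to line, and neither depends on $\tau$, $\mu$ or the tolerances. We write $X\asymp Y$ for $Y/C\le X\le CY$.

## III. Performance Recovery with Inactive Saturation

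We first merge the two filters into one fast state. Put $\gamma=g/\bar g-1$, $b=\bar\psi^\top\bar z/\bar g$, and
$$
\pi_0=q,\qquad \pi_i=\frac{F\pi_{i-1}+Bx_i}{\tau}\quad(1\le i\le\nu),\qquad
\eta=\frac1{\bar g}\Big(\pi_\nu-\sum_{i=1}^\nu\bar\phi_i\pi_{i-1}\Big)-p.\tag{8}
$$

*Lemma 1:* Whatever locally bounded measurable signal $\hat d$ is applied through $u=u_{\rm r}-\hat d$,
$$
\tau\dot\eta=F\eta+B\big(\mathbf d+b+\gamma(\mathbf d-\hat d)\big)+B_\tau v,\qquad w=H\eta-b,\tag{9}
$$
where $B_\tau=\Lambda(F/\tau)B/\bar g$. Moreover, $H(\tau sI-F)^{-1}B_\tau=\Lambda(s)Q(\tau s)/\bar g$.

*Proof:* See Appendix A. $\square$

*Assumption 2:* The polynomials $a$ and $a+\gamma c$ are Hurwitz for every $g\in[g^-,g^+]$.

This is Assumption 2 of [4], whose fast matrix has characteristic polynomial $a(a+\gamma c)$. It makes $F$ and $F_\gamma:=F-\gamma BH$ Hurwitz.

Let $\beta(t)$ be the value of $\mathbf d+b$ when $\chi$ is replaced by $\chi_{\rm n}$ and $v$ by $0$. Put $\tilde\beta=\mathbf d+b-\beta$. Since $\chi_{\rm n}$ and $\dot\chi_{\rm n}$ are uniformly bounded, $\beta$ is bounded and Lipschitz. Whenever $\|e\|\le1$ and $|v|\le1$,
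$$
|\mathbf d|,\ |b|,\ |\beta|,\ |\dot\beta|\le M,\qquad|\tilde\beta|\le M(\|e\|+|v|).\tag{10}
$$
As $HF^{-1}B=-Q(0)=-1$, the variable $\xi=\eta+F^{-1}B\beta$ satisfies
$$
\begin{aligned}
\tau\dot\xi&=F\xi+B\big(\tilde\beta+\gamma(\mathbf d-\hat d)\big)+\tau F^{-1}B\dot\beta+B_\tau v,\\
w&=\mathbf d+H\xi-\tilde\beta.
\end{aligned}\tag{11}
$$
Here $\|B_\tau\|\le M\tau^{-\nu}$ for $\tau\le1$.

Bounding $\xi$ first and then $e$ gives the order $\tau+\mu\tau^{-\nu}$ of [4]. The next lemma estimates the cascade of the two subsystems as a whole.

*Lemma 2:* Under Assumptions 1–2 there is $M_0\ge1$, independent of $\bar s$, with the following property. Suppose that $\mu\le\tau^\nu$ and that, for some $t_1\ge0$ and $Z\ge1$,
$$
\|\xi(t_1)\|\le Z,\qquad\|e(t_1)\|+\tau Z\le1/M_0 .
$$
If $\hat d=w$ is applied from $t_1$ on, then the solution is bounded, $|w|\le M_0Z$, and
$$
\sup_{t\ge t_1}\|e\|\le M_0\big(\|e(t_1)\|+\tau\|\xi(t_1)\|+\tau^{\bar k}+\mu\tau^{1-\nu}\big),\tag{12}
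$$
$$
\limsup_{t\to\infty}\|e\|\le M_0\big(\tau^{\bar k}+\mu\tau^{1-\nu}\big),\tag{13}
$$
$$
\limsup_{t\to\infty}|e_i|\le M_0\big(\tau^{\min\{k,\nu+2-i\}}+\mu\tau^{1-i}\big),\qquad1\le i\le\nu.\tag{14}
$$
If $\bar s\ge M_0Z$, this is also the solution of the saturated loop.

*Proof:* With $\hat d=w$, (11) becomes
$$
\tau\dot\xi=F_\gamma\xi+(1+\gamma)B\tilde\beta+\tau F^{-1}B\dot\beta+B_\tau v,\qquad\mathbf d-\hat d=\tilde\beta-H\xi.\tag{15}
$$
Let $\Sigma=(1-Q)/(1+\gamma Q)$ and $W(s)=(sI-\mathbf A_{\rm s})^{-1}\hat{\mathbf e}_\nu$. We use Lemma 1 and the identities
$$
H(sI-F_\gamma)^{-1}=\frac{H(sI-F)^{-1}}{1+\gamma Q(s)},\qquad H(sI-F)^{-1}F^{-1}B=\frac{Q(s)-1}{s}.
$$
Solving (15) and (6) from time $t_1$ gives
$$
\begin{aligned}
e={}&e^0+gW(s)\Sigma(\tau s)\tilde\beta+gW(s)\frac{\Sigma(\tau s)}s\dot\beta\\
&-\Big[W(s)\Lambda(s)\big(1-\Sigma(\tau s)\big)+(sI-\mathbf A_{\rm s})^{-1}N\Big]v .
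\end{aligned}\tag{16}
$$
The free response $e^0$ tends to zero. It is bounded by $M(\|e(t_1)\|+\tau\|\xi(t_1)\|)$, because the free response of (15) has $L_1$ norm at most $M\tau\|\xi(t_1)\|$.

Put $n_i=\nu+1-i$ for $i\le\nu$ and $n_i=1$ otherwise. Since $sW_i=W_{i+1}$ for $i<\nu$, the entry $W_i$ has relative degree at least $n_i$. We claim that, for $\tau\le1$,
$$
\begin{aligned}
\|W_i(s)\Sigma(\tau s)\|_1&\le M\tau^{\min\{k,n_i\}},\\
\|W_i(s)\Sigma(\tau s)/s\|_1&\le M\tau^{\min\{k,n_i+1\}},\\
\|W_i(s)\Lambda(s)(1-\Sigma(\tau s))\|_1&\le M\tau^{n_i-\nu}.
\end{aligned}\tag{17}
$$
For $j\le k$, the function $\Sigma_j=\Sigma/s^j$ is stable and proper, and $\Sigma(\tau s)=\tau^js^j\Sigma_j(\tau s)$. Absorbing $s^j$, respectively $s^{j-1}$, into $W_i$ proves the first two bounds.

For the third, $W_i\Lambda$ is a polynomial of degree at most $\nu-n_i$ plus a stable strictly proper function. Also $\|s^j(1-\Sigma(\tau s))\|_1\le M\tau^{-j}$ for $j\le\nu$, since $1-\Sigma$ has relative degree greater than $\nu$. All constants are uniform because the parameters range over compact sets.

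On any interval starting at $t_1$ on which $\|e\|\le1$, equations (10), (16) and (17) give
$$
\sup\|e\|\le M\big(\|e(t_1)\|+\tau\|\xi(t_1)\|+\tau^{\bar k}+\mu\tau^{1-\nu}\big)+M\tau\sup\|e\|.
$$
The bracket is at most $3/M_0$, and $\tau\le1/M_0$. For $M_0\ge8M$ we can absorb the last term, and we obtain $\sup\|e\|<1$. Then (15) and (11) give $\|\xi\|,|w|\le MZ$, and the stable filters in (5) have bounded inputs. The solution therefore continues for all time, and (12) holds.

For a stable system with bounded input, the upper limit of the output magnitude is at most the peak-to-peak gain times that of the input. Applying this to (16) and absorbing again gives (13). In particular $\limsup|\tilde\beta|\le M\tau$, so the $i$-th row of (16) and (17) give (14). Enlarge $M_0$ to cover these constants. The last assertion follows from uniqueness of solutions. $\square$

## IV. Limits of Nominal Performance Recovery under Measurement Noise

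Initially $w$ peaks and the saturation is active. In the fast time $\sigma=t/\tau$, the unforced part of (9) for $\zeta=\eta/\bar s$ is
$$
\frac{d\zeta}{d\sigma}=F\zeta-\gamma B\operatorname{sat}(H\zeta).\tag{18}
$$
Assumption 2 makes the origin of (18) locally stable. This does not suffice.

*Proposition 1:* There is a system as in Section II, with $\nu=1$ and $\bar g\in[g^-,g^+]$, that satisfies Assumption 2 and has the following property. For every $\bar s>0$, the DOB without hold has $\liminf_{\tau\to0}E_{\rm U}>0$, even when $\mu=0$.

*Proof:* See Appendix B. $\square$

When no hold is used, we therefore require the following.

*Assumption 3:* For every $g\in[g^-,g^+]$, every solution of (18) tends to zero.

The circle criterion, used for this purpose in [2], is one way to check it. Neither Assumption 2 nor Assumption 3 restricts the size of the gain uncertainty.

*Lemma 3:*

(a) If $a$ is Hurwitz and $\operatorname{Re}[1+\gamma Q(\mathrm j\omega)]>0$ for all $\omega\in\mathbb R$ and $g\in[g^-,g^+]$, then Assumptions 2–3 hold.

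(b) For every gain interval with $g/\bar g>0$, every $m>\nu$ and every $k\ge1$, some filter (4) with these $m$ and $k$ satisfies the hypothesis of (a).

*Proof:* See Appendix C. $\square$

### A. Two-sided performance bounds for a constant bandwidth

*Theorem 1:* Let Assumptions 1–2 hold. Suppose that the hold is used or that Assumption 3 holds. For every sufficiently large $\bar s$ there are $\tau_0\in(0,1/2)$ and $C,C_1\ge1$ such that:

(a) If $\tau\le\tau_0$ and $0\le\mu\le\tau^\nu$, then
$$
E_{\rm T}\asymp\tau\ln(1/\tau),\qquad E_{\rm U}\asymp\tau^{\bar k}+\frac{\mu}{\tau^{\nu-1}}.
$$

(b) If $\tau\le\tau_0$ and $\mu\ge C_1\tau^\nu$, then $E_{\rm U}\ge1/C$.

(c) If $\tau>\tau_0$, then $E_{\rm T}\ge1/C$ for every $\mu\ge0$.

*Proof:* Take $\bar s\ge1$. We decrease $\tau_0$ finitely many times, and fix it before proving (c).

*Step 1: upper bounds in (a).* While $\|e\|\le1$, (6) gives $\|\dot e\|\le M\bar s$. So, for any fixed $T$ and small $\tau$,
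$$
\|e(t)\|\le M\bar s(t_{\rm h}+T\tau)<1\qquad\text{on }[0,t_{\rm h}+T\tau].\tag{19}
$$
On this interval, (10), (11) and $\mu\le\tau^\nu$ give
$$
\|\tau\dot\xi-F\xi+\gamma B\hat d\|\le M,\qquad|w-H\xi|\le M.
$$
Moreover, $\|\xi(0)\|\le M\tau^{-l-\nu}$ and $\|\exp(Ft_{\rm h}/\tau)\|\le M\tau^{l+\nu}$. With the hold, it follows that $\|\xi(t_{\rm h})\|\le M$, and we set $t_1=t_{\rm h}$.

Without the hold, it follows that $\|\xi(t_{\rm h})\|\le M_1\bar s$, with $M_1\ge1$ independent of $\bar s$. The function $\xi(t_{\rm h}+\tau\sigma)/\bar s$ solves (18) with an additive perturbation of size at most $M/\bar s$.

By Assumption 3, each solution of (18) starting in $\|\zeta\|\le M_1$ visits the open ball of radius $1/(2M_0)$. By continuous dependence and compactness in $(\zeta(0),g)$, it does so within a common time $T$, which is independent of $\bar s$. Gronwall's inequality then gives $t_1\in[t_{\rm h},t_{\rm h}+T\tau]$ with
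$$
\|\xi(t_1)\|\le\frac{\bar s}{2M_0}+M.
$$

In both cases, for large $\bar s$ we have $Z:=\bar s/M_0\ge1$ and $\|\xi(t_1)\|\le Z$. For small $\tau$, Lemma 2 applies to the saturated loop. Now (19), (12) and (13) give both upper bounds.

In the remaining steps we fix any admissible plant and take $r=0$. Initial states are zero unless stated otherwise.

*Step 2: lower bound on $E_{\rm U}$ in (a).* Here $\chi_{\rm n}=0$ and $\dot\beta=\dot d$. By Step 1, (16) holds after $t_1$. The upper limit of its first two terms is at most $M\tau(E_{\rm U}+\sup|v|)$.

Choose $\omega_0>0$ with $Q(\mathrm j\omega_0)\notin\{0,1\}$, so that $\Sigma(\mathrm j\omega_0)\notin\{0,1\}$. Note that $sW_\nu(s)\to1$ and $(sI-\mathbf A_{\rm s})^{-1}=O(1/|s|)$ as $s\to\infty$. For small $\tau$, the remaining terms in the $\nu$-th row of (16) approach a sinusoid whose amplitude is at least:

- $\mu\tau^{1-\nu}/C-C\mu\tau$, for $d=0$ and $v=\mu\sin(\omega_0t/\tau)$;
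- $\tau^2/C$, for $v=0$ and $d=(\bar d\tau/\omega_0)\sin(\omega_0t/\tau)$;
- $\tau/C$ if $k=1$, for $v=0$ and $d=\bar d\sin\omega_1t$, where $\omega_1\in(0,1]$ is fixed with $W_\nu(\mathrm j\omega_1)\ne0$.

For small $\tau$, these three scenarios give $E_{\rm U}\ge(\tau^{\bar k}+\mu\tau^{1-\nu})/C$.

*Step 3: a comparison.* Consider two scenarios, marked $\pm$, that differ only in $d\equiv\pm\bar d$. Suppose that, on an interval of length $T$,
$$
\|e^\pm\|\le\epsilon\le1,\qquad\int|\hat d^+-\hat d^-|\,dt\le\bar dT.\tag{20}
$$
The noise cancels in the difference of the two copies of (6), and $|\mathbf d^+-\mathbf d^--2\bar d|\le M\epsilon$. Integrating the $\nu$-th row gives $4\epsilon\ge|g|\bar dT-M\epsilon T$. Hence
$$
\epsilon\ge\min\{T,1\}/M.\tag{21}
$$
The integral condition in (20) holds if $\hat d^+=\hat d^-$ outside a fraction $\delta:=\bar d/(2\bar s)$ of the interval.

*Step 4: lower bound on $E_{\rm T}$ in (a).* We may assume $E_{\rm T}\le1$. Use the pair of Step 3 with $v=0$ and $x(0)=R\hat{\mathbf e}_1$. Then $\pi_i(0)=R\tau^{-i}F^{i-1}B$ for $i\ge1$. So the common initial value $\eta(0)$ has norm at least $\tau^{-\nu}/C$ for small $\tau$. By (9),
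$$
|w^\pm(t)-H\exp(Ft/\tau)\eta(0)|\le M\bar s .\tag{22}
$$

For a unit vector $\zeta$, the analytic function $H\exp(F\sigma)\zeta$ has finitely many zeros in $[0,1]$, by observability. By compactness of the unit sphere, there is therefore $\epsilon_1>0$ such that
$$
\{\sigma\in[0,1]:|H\exp(F\sigma)\zeta|\le\epsilon_1\}
$$
has measure at most $\delta$ for every unit vector $\zeta$.

Let $i_\tau=\lfloor\ln(1/\tau)/(2\|F\|)\rfloor$. For integers $0\le i\le i_\tau$,
$$
\|\exp(Fi)\eta(0)\|\ge\tau^{1/2}\|\eta(0)\|\ge\tau^{-1/2}/C.
$$
Thus the free response in (22) exceeds $\epsilon_1\tau^{-1/2}/C$ in magnitude outside a fraction $\delta$ of $[0,i_\tau\tau]$. At such times, for small $\tau$, the two estimates are saturated with the same sign or are both held at zero. Now (21) gives $E_{\rm T}\ge\tau\ln(1/\tau)/C$.

*Step 5: part (b).* We may assume $E_{\rm U}<1$. Use the pair of Step 3 with $v=C_1\tau^\nu\sin(\omega_0t/\tau)$. After choosing $C_1$, we take $\tau_0$ so small that $|v|\le1$.

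For large $t$, Lemma 1 and (10) show that both $w^\pm$ lie within $M\bar s$ of one sinusoid. For small $\tau$, its amplitude is
$$
C_1\tau^\nu\big|\Lambda(\mathrm j\omega_0/\tau)Q(\mathrm j\omega_0)/\bar g\big|\ge C_1/M.
$$
These constants $M$ do not depend on $C_1$. For large $C_1$, the estimates therefore coincide outside a fraction $\delta$ of each period. Apply (21) on a late interval of length at least one that consists of whole periods, and let $\epsilon\downarrow E_{\rm U}$. This proves (b).

*Step 6: part (c).* We may assume $E_{\rm T}\le1$. Use the pair of Step 3 with $v=0$. Since $\eta(0)=0$ and $\chi=e$, (9) and (6) give $\|\eta(t)\|\le Ct/\tau_0$ and $|b(t)|\le Ct$. Hence $|\hat d^\pm(t)|\le Ct$ uniformly in $\tau>\tau_0$. So (20) holds on a fixed short interval $[0,T]$, and (21) proves (c). $\blacksquare$

*Remark 1:* Assumption 3 serves only to leave saturation. Along any solution whose saturation is inactive after $t_{\rm h}$, the upper bounds in (a) follow from Assumptions 1–2 alone, by Lemma 2 with $Z=M_1\bar s$. The lower bounds use $q(0)=p(0)=0$, so they do not depend on the filter coordinates.

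### B. Feasible time constants and noise threshold

*Corollary 1:* In the setting of Theorem 1 there are $\varepsilon_0>0$ and $C\ge1$ with the following property. For $0<\varepsilon_{\rm U}<\varepsilon_{\rm T}\le\varepsilon_0$, put
$$
\tau_*=\min\Big\{\varepsilon_{\rm U}^{1/\bar k},\ \frac{\varepsilon_{\rm T}}{\ln(1/\varepsilon_{\rm T})}\Big\}.
$$
The conditions
$$
\tau\le\alpha\tau_*,\qquad\mu\le\alpha\,\tau^{\nu-1}\min\{\tau,\varepsilon_{\rm U}\}\tag{23}
$$
are sufficient for (7) when $\alpha=1/C$, and necessary when $\alpha=C$. Consequently, the supremum $\mu^*$ of the noise levels for which some constant $\tau$ achieves (7) satisfies
$$
\mu^*\asymp\tau_*^{\nu-1}\min\{\tau_*,\varepsilon_{\rm U}\}.\tag{24}
$$

*Proof:* For small $\alpha$ and $\varepsilon_0$, (23) places $(\tau,\mu)$ in case (a) of Theorem 1. It also gives
$$
\tau\ln(1/\tau)\le\alpha\big(2+\ln(1/\alpha)\big)\varepsilon_{\rm T},\qquad\tau^{\bar k}+\mu\tau^{1-\nu}\le2\alpha\varepsilon_{\rm U}.
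$$
This proves sufficiency.

Conversely, let (7) hold with $\varepsilon_0$ small. Parts (c) and (b) force $\tau\le\tau_0$ and $\mu<C_1\tau^\nu$. The errors are nondecreasing in $\mu$, so part (a) at noise level $\mu/C_1$ gives
$$
\tau^{\bar k}+\mu\tau^{1-\nu}\le C\varepsilon_{\rm U},\qquad\tau\ln(1/\tau)\le C\varepsilon_{\rm T}.
$$
The second inequality implies $\tau\le\sqrt{\varepsilon_{\rm T}}$, and hence $\tau\le2C\varepsilon_{\rm T}/\ln(1/\varepsilon_{\rm T})$. This proves necessity. Finally, (24) follows because the bound on $\mu$ in (23) is nondecreasing in $\tau$. $\square$

Larger tolerances are met by designing for smaller ones. As an example, take $\nu=3$ and fix $\varepsilon_{\rm T}$. The guarantee in [4] covers noise of order $\varepsilon_{\rm U}^4$. The actual threshold has order $\varepsilon_{\rm U}^3$ if $c_1\ne a_1$, and order $\varepsilon_{\rm U}^2$ if $c_1=a_1$.

### C. A two-stage DOB of optimal order

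Theorem 1 shows two costs of the standard design. Peaking adds a logarithm to the transient, and one time constant must serve both tolerances. The following design removes both.

Given $\mu>0$, put
$$
\tau_1=\mu^{1/\nu},\qquad\tau_2=\mu^{1/(\nu+1)},\qquad t_1=\nu\tau_1 .
$$
Run two copies of the filters $(q,p)$ in (5) from zero initial states, with time constants $\tau_1$ and $\tau_2$. They share $\bar z$, the measurement and the applied input $u$.

1. On $[0,t_1)$, apply $\hat d=0$.
2. At $t_1$, let $P$ be the polynomial of degree less than $\nu$ that interpolates $y+v$ at $\tau_1,2\tau_1,\dots,\nu\tau_1$. With $\hat x_i=P^{(i-1)}(t_1)$, reset the first copy to
$$
q(t_1)=-\sum_{i=1}^\nu\tau_1^{i-1}F^{-i}B\hat x_i,\qquad p(t_1)=0.\tag{25}
$$
3. Apply the saturated estimate of the first copy on $[t_1,1)$, and that of the second copy on $[1,\infty)$.

*Theorem 2:* Let Assumptions 1–2 hold, let $k\ge2$, and let $\bar s$ be sufficiently large. For all sufficiently small $\mu>0$, the two-stage DOB satisfies
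$$
E_{\rm T}\le M\mu^{1/\nu},\qquad E_{\rm U}\le M\mu^{2/(\nu+1)}.
$$
If $k\ge\nu+1$, then also $E_{{\rm U},i}\le M\mu^{(\nu+2-i)/(\nu+1)}$ for $1\le i\le\nu$.

*Proof:* On $[0,t_1]$, (6) gives $\|e\|\le M\tau_1$ and $|y^{(\nu)}|\le M$. The samples thus differ by at most $M\tau_1^\nu$ from the Taylor polynomial of $y$ of degree $\nu-1$ at $t_1$. In the variable $t/\tau_1$, interpolation is a fixed linear map. Hence
$$
|x_i(t_1)-\hat x_i|\le M\tau_1^{\nu+1-i}.
$$
By (8) and (25), the first copy has
$$
\pi_\nu(t_1)=\sum_{i=1}^\nu\tau_1^{i-1-\nu}F^{\nu-i}B\big(x_i(t_1)-\hat x_i\big),
$$
which is bounded by $M$. The recursion $\pi_{i-1}=F^{-1}(\tau_1\pi_i-Bx_i)$ bounds the other $\pi_i$. So $\|\xi(t_1)\|\le M$, and Lemma 2 applies for large $\bar s$ and small $\mu$. Since $\mu\tau_1^{1-\nu}=\tau_1$, we obtain
$$
\|e(t)\|\le M\tau_1\qquad(0\le t\le1).\tag{26}
$$

Now let $\xi$ belong to the second copy. Equation (11) holds for it on $[0,1]$, although its estimate is not applied there. By (6) and (26), $|g(\mathbf d-\hat d)-\dot e_\nu|\le M\tau_1$. Therefore $\tilde\xi=\xi-\gamma Be_\nu/(g\tau_2)$ satisfies
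$$
\big\|\tau_2\dot{\tilde\xi}-F\tilde\xi\big\|\le M\Big(\frac{\tau_1}{\tau_2}+\tau_2+\mu\tau_2^{-\nu}\Big)\le M\frac{\tau_1}{\tau_2}.
$$
Here we used $\mu\tau_2^{-\nu}=\tau_2$ and $\tau_2^2\le\tau_1$. Since $\|\tilde\xi(0)\|\le M\tau_2^{-\nu}$, it follows with (26) that
$$
\|\xi(1)\|\le M\tau_2^{-\nu}\exp(-\lambda/\tau_2)+M\tau_1/\tau_2\le M\tau_1/\tau_2\le M.
$$
So Lemma 2 applies again at time $1$, with $\tau=\tau_2$. By (12),
$$
\sup_{t\ge1}\|e\|\le M\big(\tau_1+\tau_2\cdot\tau_1/\tau_2+\tau_2^2\big)\le M\tau_1.
$$
The steady state bounds are (13) and (14) with $\mu=\tau_2^{\nu+1}$. $\blacksquare$

None of these exponents can be improved. By a *causal controller* we mean a deterministic causal map from $(y+v,r)$ to $u$ for which each scenario has a unique closed-loop solution on every interval $[0,T]$. It may be nonlinear and time-varying, and it may know $\mu$ and the true plant. The signals $\theta$ and $\bar z$ are still defined by (2) and (5), so $e$ keeps its meaning.

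*Theorem 3:* Under Assumption 1 there are $M,\mu_0>0$ such that, for $0<\mu\le\mu_0$, every causal controller has
$$
E_{\rm T}\ge\frac{\mu^{1/\nu}}M,\qquad E_{{\rm U},i}\ge\frac{\mu^{(\nu+2-i)/(\nu+1)}}M\quad(1\le i\le\nu).
$$
In particular, $E_{\rm U}\ge\mu^{2/(\nu+1)}/M$.

*Proof:* Fix a plant with $f_{\rm d}=0$ and take $r=0$. Let $(x^0,z^0,u^0)$ be the closed-loop solution for $d=v=0$ and zero initial state.

For the transient, let $(\tilde x,\tilde z)$ be the zero-state response of (1) to $u=0$ and $d\equiv\bar d$. On a fixed initial interval,
$$
|\tilde x_1(t)|\le Mt^\nu,\qquad|\tilde x_\nu(t)|\ge|g|\bar dt/2.
$$
Put $T=(\mu/M)^{1/\nu}$. Take the scenario with $d\equiv\bar d$, with $v=-\tilde x_1$ on $[0,T]$, and with $v=0$ afterwards. Its solution on $[0,T]$ is $(x^0+\tilde x,z^0+\tilde z,u^0)$, because the measurement is unchanged. Both scenarios have $x_{\rm n}=0$. Hence $2E_{\rm T}\ge|\tilde x_\nu(T)|\ge|g|\bar dT/2$.

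For the steady state, let $\mu\le1$, $\omega=\mu^{-1/(\nu+1)}$ and $\varphi(t)=\alpha\mu\sin\omega t$. Then $|\varphi^{(i)}|\le\alpha$ for $0\le i\le\nu+1$. Define
$$
\tilde x=[\varphi;\dots;\varphi^{(\nu-1)}],\qquad\dot{\tilde z}=S\tilde z+G\varphi,\qquad\tilde z(0)=0,
$$
and take
$$
d=\big(\varphi^{(\nu)}-\phi^\top\tilde x-\psi^\top\tilde z\big)/g,\qquad v=-\varphi,\qquad x(0)=\tilde x(0).
$$
Since $|d|,|\dot d|,\|x(0)\|\le M\alpha$, this is a scenario for a fixed small $\alpha\in(0,1]$. Its measurement is again unchanged, so its plant state is $(x^0+\tilde x,z^0+\tilde z)$. Both nominal trajectories tend to zero. Hence $2E_{{\rm U},i}\ge\alpha\mu\omega^{i-1}$. $\blacksquare$

*Corollary 2:* Under Assumption 1, for sufficiently small $0<\varepsilon_{\rm U}<\varepsilon_{\rm T}$, the supremum of the noise levels for which some causal controller achieves (7) has exact order
$$
\min\big\{\varepsilon_{\rm T}^{\nu},\ \varepsilon_{\rm U}^{(\nu+1)/2}\big\}.
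$$
A two-stage DOB attains this order.

*Proof:* Theorem 3 gives the upper bound. Theorem 2, with a filter from Lemma 3(b) for $k=2$, gives the lower bound. $\square$

## V. Concluding Remarks

For a robustly Hurwitz DOB with a large saturation level, and with either a hold or Assumption 3, we have determined the feasible time constants and the noise threshold up to constant factors for small tolerances. For fixed transient tolerance, the single relation $c_1=a_1$ halves the exponent of the noise level certified in [4]. Initialization from samples and one change of bandwidth then give the optimal order in both tolerances. The constants have not been optimized, and the two-stage design requires a known noise bound.

## Appendix

### A. Proof of Lemma 1

We claim that, for $0\le i\le\nu$,
$$
\tau\dot\pi_i=F\pi_i+By^{(i)}+(F/\tau)^iBv.
$$
For $i=0$ this is (5). If it holds for $i-1$, then $\dot\pi_{i-1}=\pi_i+\tau^{-1}(F/\tau)^{i-1}Bv$, because $x_i=y^{(i-1)}$. Substitution into $\tau\dot\pi_i=F\dot\pi_{i-1}+By^{(i)}$ proves the claim. Consequently
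$$
\tau\dot\eta=F\eta+B\big(\bar g^{-1}\Lambda(d/dt)y-u\big)+B_\tau v.
$$
By (1) and the definition of $\mathbf d$,
$$
\bar g^{-1}\Lambda(d/dt)y=b+u_{\rm r}+(1+\gamma)(\mathbf d-\hat d).
$$
This gives the differential equation in (9).

Since $HF^iB=0$ for $i<\nu$, we have $H\pi_i=H(F/\tau)^iq$ and $H(sI-F)^{-1}F^iB=s^iQ(s)$ for $i\le\nu$. These give the remaining two assertions. $\square$

### B. Proof of Proposition 1

We construct a periodic solution of (18) whose saturated output has nonzero mean. Periodic solutions that coexist with linear stability are known from counterexamples to Kalman's conjecture [15], and harmonic balance is a standard way to find them [16]. Here we also need the nonzero mean and the filter form (4).

*1) Two polynomials.* Let
$$
a=(s^2+20s+3)^2(s+1000),\qquad a_*=(s^2+1)(s^2+4)(s+1040).
$$
Then
$$
a-a_*=40401s^3+400920s^2+120005s+4840.\tag{27}
$$
For $\omega>0$, an argument of $a(\mathrm j\omega)/(\mathrm j\omega+1040)$ is
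$$
\vartheta(\omega)=\pi+2\arctan\frac{\omega^2-3}{20\omega}+\Big(\arctan\frac\omega{1000}-\arctan\frac\omega{1040}\Big).
$$
The last bracket lies in $[0,0.02]$. Hence $\vartheta\in(0,\pi)$ on $(0,1]$, $|\vartheta-\pi|<0.2$ on $[1,2]$, and $\vartheta\in(\pi,3\pi)$ on $[2,\infty)$.

The factor $(1-\omega^2)(4-\omega^2)$ is negative only on $(1,2)$, so $a_*(\mathrm j\omega)/a(\mathrm j\omega)$ is never a negative real number. Thus, for $\alpha\in(0,1]$, the monic polynomial $(1-\alpha)a_*+\alpha a$ has no root on the imaginary axis. By continuity from $\alpha=1$, it is Hurwitz.

For $i=1,2$, put $\rho_i=a(\mathrm ji)/a_*'(\mathrm ji)$. Since $a_*'(\mathrm j)=6\mathrm j(\mathrm j+1040)$ and $a_*'(2\mathrm j)=-12\mathrm j(2\mathrm j+1040)$,
$$
\arg\rho_1\in(\tfrac\pi2-0.2,\tfrac\pi2),\qquad\arg\rho_2\in(-\tfrac\pi2,-\tfrac\pi2+0.2).
$$

*2) A waveform.* Let
$$
U(\sigma)=\tfrac12(\cos\sigma+\cos2\sigma)+\tfrac14\sin\sigma-\tfrac18\sin2\sigma .
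$$
Then $U(0)=1$ and $U\ge-\frac9{16}-\frac38=-\frac{15}{16}$. Also
$$
1-U=(\tfrac12-\tfrac14\sin\sigma)(1-\cos\sigma)+\sin^2\sigma\ge\tfrac14(1-\cos\sigma).
$$
Subscripts on periodic functions will denote complex Fourier coefficients. We have $U_1=(2-\mathrm j)/8$ and $U_2=(4+\mathrm j)/16$, with arguments in $(-0.5,-0.2)$ and $(0.2,0.5)$. Therefore
$$
\operatorname{Re}\rho_i>0,\qquad\operatorname{Re}(\rho_i/U_i)<0\qquad(i=1,2).\tag{28}
$$

*3) A fixed point.* Let $h>0$ be small. Let $\mathcal B$ be the set of real continuous $2\pi$-periodic functions $\varphi$ with $\max|\varphi|\le h/2$. For $\varphi\in\mathcal B$, put
$$
\Omega=(1+h)U+\varphi,\qquad\Psi=\Omega-\operatorname{sat}\Omega .
$$
Since $\Omega>-1$, we have $0\le\Psi\le3h/2$. Also $\Psi(0)>0$, and on $[-\pi,\pi]$ the support of $\Psi$ lies within $O(\sqrt h)$ of zero. Uniformly in $\varphi$,
$$
0<\Psi_0=O(h^{3/2}),\qquad|\Psi_i|\le\Psi_0\ \ (i\in\mathbb Z),\qquad\Psi_i=\Psi_0\big(1+O(\sqrt h)\big)\ \ (i=1,2).
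$$

Let $\Delta$ be the unique real polynomial of degree at most three with
$$
\Delta(\mathrm ji)=-\frac{a(\mathrm ji)\Psi_i}{(1+h)U_i-\Psi_i}\qquad(i=1,2).
$$
Its coefficients are $O(\Psi_0)$. Put $a_\circ=a_*+\Delta$ and
$$
(\mathcal T\varphi)(\sigma)=\sum_{i\in\mathbb Z,\ |i|\ne1,2}\Big(1-\frac{a(\mathrm ji)}{a_\circ(\mathrm ji)}\Big)\Psi_i\exp(\mathrm ji\sigma).
$$
At these indices $a_*(\mathrm ji)\ne0$, and $a_\circ-a$ is cubic. So the terms are $O(h^{3/2}/(1+i^2))$, uniformly in $\varphi$. Hence $\mathcal T$ is continuous, has relatively compact range, and maps $\mathcal B$ into itself for small $h$. Schauder's theorem gives a fixed point. At this fixed point,
$$
a_\circ(\mathrm ji)(\operatorname{sat}\Omega)_i=-a(\mathrm ji)\Psi_i\qquad\text{for all }i\in\mathbb Z.\tag{29}
$$

Set $\gamma_\circ=a_\circ(0)/a(0)-1$ and $c=(a_\circ-a)/\gamma_\circ$. For small $h$ we have $\gamma_\circ\in(-1,0)$. By (27), $c$ is a cubic with positive coefficients, and $c(0)=a(0)$. Thus $Q=c/a$ has the form (4), with $l=5$ and $m=2$.

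Equation (29) says that $\Omega_i=-\gamma_\circ Q(\mathrm ji)(\operatorname{sat}\Omega)_i$. The periodic solution $\zeta$ of $d\zeta/d\sigma=F\zeta-\gamma_\circ B\operatorname{sat}\Omega$ therefore has $H\zeta=\Omega$, so it solves (18). Taking $i=0$ in (29) shows that $(\operatorname{sat}\Omega)_0\ne0$.

*4) Assumption 2.* The polynomials $a+\gamma c$ with $\gamma\in[\gamma_\circ,0]$ are $(1-\alpha)a_\circ+\alpha a$ with $\alpha\in[0,1]$. As $(\alpha,h)\to0$, one root tends to $-1040$. The other four are
$$
\mathrm ji-\alpha\rho_i+\Psi_0\rho_i/U_i+o(\alpha+\Psi_0)\qquad(i=1,2)
$$
and their conjugates. By (28), these polynomials are Hurwitz for $0\le\alpha\le\alpha_0$ and small $h$, with some fixed $\alpha_0>0$. For $\alpha\in[\alpha_0,1]$ and small $h$, they are Hurwitz by part 1 and compactness. Fix such an $h$.

*5) The closed loop.* Take the plants $\dot x=\gamma_\circ x+g(u+d)$ with $g\in[1+\gamma_\circ,1]$, the nominal model $\dot x_{\rm n}=u_{\rm n}$, and $u_{\rm r}=r-y-v$. Assumption 2 holds by part 4.

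For $g=1+\gamma_\circ$ and $r=d=v=0$, we have $\mathbf d=b=0$. Choose $x(0)=0$, $q(0)=0$ and $p(0)=-\bar s\zeta(0)$, which is admissible for small $\tau$. By Lemma 1, $\eta(t)=\bar s\zeta(t/\tau)$. Hence
$$
\dot e=-e-g\bar s\operatorname{sat}\Omega(t/\tau).
$$
The long-time average of $e$ is $-g\bar s(\operatorname{sat}\Omega)_0$, which is nonzero and independent of $\tau$. This proves the proposition.

The state $p(0)$ is the one produced by the bounded past input $\gamma_\circ\bar s\operatorname{sat}\Omega(t/\tau)$, $t<0$. In the filter coordinates of [4], that input produces a state of size $O(\tau)$. So the example has bounded initial states in those coordinates too. $\square$

### C. Proof of Lemma 3

(a) Fix $g$. Since $Q(\infty)=0$, we have $\operatorname{Re}[1+\gamma Q]\ge\delta$ on the imaginary axis for some $\delta>0$. The minimum principle extends this to the right half-plane, so $a+\gamma c$ is Hurwitz.

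Along (18), put $\varphi=\operatorname{sat}(H\zeta)$. Then $\varphi^2\le\varphi H\zeta$ and $H\zeta=H\exp(F\sigma)\zeta(0)-\gamma Q\varphi$. Parseval's identity gives
$$
\delta\int_0^T\varphi^2\,d\sigma\le\int_0^T\varphi\,(1+\gamma Q)\varphi\,d\sigma\le\int_0^T\varphi\,H\exp(F\sigma)\zeta(0)\,d\sigma .
$$
The right side is bounded in $T$, so $\varphi\in L_2$. As $F$ is Hurwitz, $\zeta\to0$.

(b) For $\kappa\ge2$, let $P(s)=(1+s)(1+s/\kappa)^{m-1}$ and $Q_0=1/P$. Define $Q$ by
$$
1-Q(s)=\prod_{i=0}^{k-1}\big(1-Q_0(\kappa^is)\big).
$$
The zero at the origin has order $k$. The denominator $\prod_iP(\kappa^is)$ is Hurwitz, of degree $km$. The numerator $\prod_iP(\kappa^is)-\prod_i(P(\kappa^is)-1)$ has nonnegative coefficients and degree $(k-1)m$. After normalization, $Q$ has the form (4).

At $s=\mathrm j\omega$ we have
$$
|Q_0|\le\min\{1,1/|\omega|\},\qquad|1-Q_0|\le m|\omega|,\qquad\Big|Q_0-\frac1{1+s}\Big|\le\frac m\kappa.
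$$
Expanding the factors with $i\ge1$ gives $|Q-Q_0|\le2^{k-1}m/\kappa$. Hence
$$
\operatorname{Re}[1+\gamma Q(\mathrm j\omega)]\ge\min\{1,1+\gamma\}-|\gamma|\,2^km/\kappa.
$$
This is positive on the whole gain interval when $\kappa$ is large. $\square$
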